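# The Number of Function Evaluations Needed for an Upper Bound When Only Some Pairs of Variables Have Convex Marginal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex functions on $\mathbb R^n$ that have convex marginal returns for the pairs of variables joined in a graph $G$. For independent, bounded, non-constant random arguments, we show that the least number of function evaluations from which an upper bound on the expected value can be deduced is exactly $\iota(G)+1$. Here $\iota(G)$ is the inertia bound of spectral graph theory, taken with nonnegative weights, and evaluations outside the support are allowed. For non-increasing functions we also give a bound from two corners of the support. When $G$ is perfect, its weights are the best that the means and ranges permit.

**Keywords:** Upper Bound, Convex Function, Supermodularity, Inertia Bound, Stochastic Programming

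## 1 Introduction

In stochastic programming, each evaluation of a recourse function means solving an optimization problem, so the cost of a bound is the number of evaluations it uses. For a convex function of $n$ independent bounded random variables, the Edmundson-Madansky upper bound [15] uses $2^n$. Enclosing the support in a simplex, as in Birge and Wets [3] and Gassmann and Ziemba [11], reduces this to $n+1$, generally at points outside the support. Wallace [20] obtained a linear amount of work for networks. Maggioni and Spinelli [16] give a recent survey.

Donohue and Birge [8] showed that two evaluations suffice for a non-increasing convex function with convex marginal returns, that is, supermodularity, in every pair of variables. Their argument makes the variables perfectly correlated, as does the rearrangement inequality of Tchen [19]. Often the property holds only for some pairs, for instance for two links of a network with a common tail or a common head. These pairs form a graph $G$. The natural remedy is to partition the variables into cliques of $G$ and correlate each clique. We understand this to be the approach to networks in [9]. If $\bar\chi(G)$ cliques are needed, this grouping leaves $2^{\bar\chi(G)}$ evaluations with the Edmundson-Madansky bound, or $\bar\chi(G)+1$ with a simplex.

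In this paper, we ask how many evaluations a given $G$ really requires. When the function is finite everywhere and may be evaluated anywhere, the answer is $\iota(G)+1$ (Theorem 2.1). Here $\iota(G)$ is the least number of nonnegative eigenvalues of an adjacency matrix of $G$ with nonnegative weights. This number can stay bounded while $\bar\chi(G)$ tends to infinity.

The evaluation points may be far from the support, and the bound may then be loose. Theorem 2.2 controls their distance in terms of an orthonormal representation of $G$, independently of $n$. We then return to non-increasing functions and to the two corners used in [8]. Theorem 2.3 gives valid weights for every graph. They are optimal, given the means and ranges, for perfect graphs, which include the graphs of common tails and heads. Theorem 2.4 shows that the formula for perfect graphs can fail by an arbitrarily large factor for other graphs.

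Several of the tools come from elsewhere. The inertia bound is due to Cvetković [6], who used it to bound the independence number $\alpha(G)$. Kwan and Wigderson [13] discuss its weighted form. Our interpolation argument is of the type introduced by Slepian [18] and extended to elliptical distributions by Das Gupta et al. [7]. The semidefinite duality in our impossibility proof also governs the existence of maximum likelihood estimates in Gaussian models [12], where two observations suffice under total positivity [17]. We know of no earlier connection between inertia and the cost of bounding an expectation.

## 2 Development of the Upper Bounds

Let $X=(X_1,\dots,X_n)$ have independent, non-constant, bounded components. Let $[x_i^L,x_i^H]$ be the smallest interval containing the support of $X_i$, and let $\bar x=E[X]$. Put

$$r_i=\max\{\bar x_i-x_i^L,\;x_i^H-\bar x_i\},\qquad R=\operatorname{diag}(r_1,\dots,r_n).$$

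Let $G$ be a graph on $\{1,\dots,n\}$. We write $e_i$ for the $i$th unit vector and $\langle A,H\rangle=\sum_{i,j}A_{ij}H_{ij}$.

**Definition:** A function $f$ has *convex marginal returns on $G$* if, for every edge $ij$ and all $\lambda,\delta\ge0$,

$$f(x+\lambda e_i+\delta e_j)-f(x+\lambda e_i)-f(x+\delta e_j)+f(x)\ge0 \tag{1}$$

whenever the four points lie in its domain. The class of convex functions $f:\mathbb R^n\to\mathbb R$ with this property is $\mathcal F(G)$.

**Definition:** A *weight matrix* of $G$ is a symmetric matrix $A$ with nonnegative entries such that $A_{ij}=0$ unless $ij$ is an edge. In particular, its diagonal is zero. The least number of nonnegative eigenvalues of a weight matrix, counted with multiplicity, is $\iota(G)$.

A weight matrix has trace zero, so $\iota(G)\ge1$. Let $\mathcal H(G)$ be the cone of positive semidefinite matrices $H$ with $H_{ij}\ge0$ on every edge. A smooth function belongs to $\mathcal F(G)$ exactly when all its Hessians belong to $\mathcal H(G)$.

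Let $u_0,\dots,u_k$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^k$. They satisfy

$$\sum_j u_j=0,\qquad \sum_j u_ju_j^T=\frac{k+1}{k}\,I. \tag{2}$$

The following lemma turns an inequality for quadratic functions into a bound for the whole class.

**Lemma 2.1** *Let $B$ be an $n\times k$ matrix such that*

$$y^THy\le\langle BB^T,H\rangle\qquad\text{for all }y\in\{-1,1\}^n,\ H\in\mathcal H(G). \tag{3}$$

*Then every $f\in\mathcal F(G)$ satisfies*

$$E[f(X)]\le\frac1{k+1}\sum_{j=0}^k f\big(\bar x+2k^{3/2}RBu_j\big), \tag{4}$$

*with equality if $f$ is affine.*

**Proof:** Equality for affine $f$ follows from (2). The function $x\mapsto f(\bar x+Rx)$ is again in $\mathcal F(G)$, so we may assume $\bar x=0$ and $R=I$. Convolution with a smooth, compactly supported density preserves the class, and such convolutions approximate $f$ uniformly on compact sets. Hence we may also assume that $f$ is smooth.

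By the Edmundson-Madansky inequality on $[-1,1]^n$, $E[f(X)]$ is at most the average of $f$ over $\{-1,1\}^n$. It therefore suffices to fix $y\in\{-1,1\}^n$ and bound $\frac12(f(y)+f(-y))$ by the right side of (4).

Define $\phi(t,z)=f(ty+Bz)$ on $\mathbb R\times\mathbb R^k$. Condition (3) gives

$$\phi_{tt}\le\Delta_z\phi, \tag{5}$$

where $\Delta_z$ is the Laplacian in $z$. Let $(T,Z)$ be uniform on the unit sphere of $\mathbb R\times\mathbb R^k$. Put $\rho=2\sqrt k$ and

$$h(\theta)=E[\phi(\rho T\cos\theta,\ \rho Z\sin\theta)],\qquad 0\le\theta\le\pi/2.$$

Then $h'(\theta)=E[(T,Z)\cdot V(T,Z)]$, where

$$V(t,z)=\rho\,\big(-\sin\theta\;\phi_t,\ \cos\theta\;\nabla_z\phi\big)$$

and the derivatives of $\phi$ are evaluated at $(\rho t\cos\theta,\rho z\sin\theta)$. Thus $h'(\theta)$ is a positive multiple of the flux of $V$ through the sphere. By (5),

$$\operatorname{div}V=\rho^2\sin\theta\cos\theta\,(\Delta_z\phi-\phi_{tt})\ge0.$$

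The divergence theorem gives $h'\ge0$, and so

$$E[f(\rho Ty)]=h(0)\le h(\pi/2)=E[f(\rho BZ)]. \tag{6}$$

Consider the left side of (6). If $\xi$ is standard normal in $\mathbb R^{k+1}$, then

$$E|T|=\frac{E|\xi_1|}{E\|\xi\|}\ge\sqrt{\frac{2}{\pi(k+1)}}\ge\frac1\rho.$$

The function $\psi(s)=\frac12(f(sy)+f(-sy))$ is convex and even, hence non-decreasing for $s\ge0$. By the symmetry of $T$ and Jensen's inequality,

$$E[f(\rho Ty)]=E[\psi(\rho|T|)]\ge\psi(1)=\tfrac12(f(y)+f(-y)).$$

Now consider the right side. For $\|z\|\le1$, put $\beta_j(z)=(1+u_j\cdot z)/(k+1)\ge0$. By (2), these numbers sum to one and $\sum_j\beta_j(z)\,ku_j=z$. Convexity gives

$$f(\rho BZ)\le\sum_j\beta_j(Z)f(\rho kBu_j).$$

Since $E[\beta_j(Z)]=1/(k+1)$, taking expectations yields (4). $\square$

**Theorem 2.1** *Let $X$ and $G$ be as above, and let $k=\iota(G)$.*

*(a) There are $k+1$ points $z_0,\dots,z_k\in\mathbb R^n$, depending only on $G$, $\bar x$ and $R$, such that*

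$$E[f(X)]\le\frac1{k+1}\sum_{j=0}^kf(z_j)\qquad\text{for all }f\in\mathcal F(G),$$

*with equality if $f$ is affine.*

*(b) Given any $f\in\mathcal F(G)$, any $k$ points and any number $M$, there is $\tilde f\in\mathcal F(G)$ with the same values and subdifferentials as $f$ at those points and with $E[\tilde f(X)]>M$.*

**Proof:** (a) Take a weight matrix $A$ with exactly $k$ nonnegative eigenvalues, scaled so that its negative eigenvalues are at most $-1$. Let $\lambda_1,\dots,\lambda_k$ be the nonnegative eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_k$. Let $B$ have columns $\sqrt{n(1+\lambda_l)}\,v_l$. Then $BB^T-n(I+A)$ is positive semidefinite. For $H\in\mathcal H(G)$ we have $\langle A,H\rangle\ge0$, so

$$\langle BB^T,H\rangle\ge n\operatorname{tr}H+n\langle A,H\rangle\ge n\operatorname{tr}H\ge y^THy$$

for all $y\in\{-1,1\}^n$. Lemma 2.1 applies.

(b) Call the points $z_1,\dots,z_k$. Let $U$ be the orthogonal complement of the span of the vectors $z_j-z_1$, so that $\dim U\ge n-k+1$. Let $\mathcal D$ be the set of positive semidefinite matrices with trace one and range in $U$. Let $\mathcal A$ be the set of weight matrices with entries at most one. Both sets are nonempty, compact and convex.

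For $A\in\mathcal A$, the eigenvectors with nonnegative eigenvalues span a space of dimension at least $k$. This space contains a unit vector $v\in U$. Then $vv^T\in\mathcal D$ and $\langle A,vv^T\rangle\ge0$. By the minimax theorem, a single $H\in\mathcal D$ satisfies $\langle A,H\rangle\ge0$ for all $A\in\mathcal A$. Taking $A$ supported on one edge shows that $H\in\mathcal H(G)$.

The function $q(x)=(x-z_1)^TH(x-z_1)$ is therefore in $\mathcal F(G)$. It vanishes together with its gradient at every $z_j$, while

$$E[q(X)]\ge\sum_iH_{ii}\operatorname{Var}(X_i)>0.$$

Take $\tilde f=f+cq$ with $c$ large. $\square$

Part (b) covers methods that choose their points adaptively and combine the values nonlinearly, since such a method runs identically on $f$ and $\tilde f$. It concerns methods that know only that $f\in\mathcal F(G)$.

For non-increasing functions, the single value $f(x^L)$ is always an upper bound. However, $-\sum_ix_i+cq(x)$ is non-increasing on any prescribed bounded box when $c>0$ is small. Thus, even if monotonicity on such a box is known, a method that is exact for affine functions needs $\iota(G)+1$ evaluations.

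If equality is required in (1), the same proof works with weights of either sign. The count is then one more than the usual weighted inertia bound.

**Corollary 2.1** *The least number of evaluations for $\mathcal F(G)$ lies between $\alpha(G)+1$ and $\bar\chi(G)+1$. It equals $\alpha(G)+1$ if $G$ is perfect, and it equals two if and only if $G$ is complete.*

**Proof:** We use the standard inequalities $\alpha\le\iota\le\bar\chi$ (see [13], where the second is credited to Alon). For the first, the quadratic form of a weight matrix vanishes on the coordinate subspace of an independent set. For the second, the adjacency matrix of a disjoint union of cliques has one nonnegative eigenvalue per clique. Perfect graphs have $\alpha=\bar\chi$, and only complete graphs have $\alpha=1$. $\square$

We next consider how far the points must lie from the support. Part (a) below uses the orthonormal representations of Lovász [14].

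**Theorem 2.2** *(a) Suppose there are unit vectors $a_1,\dots,a_n\in\mathbb R^d$ with $a_i\cdot a_j=0$ whenever $i\ne j$ are non-adjacent. Then (4) holds with $k=d(d+1)/2$ and a matrix $B$ for which every evaluation point $z$ satisfies $|z_i-\bar x_i|\le2d^{7/2}r_i$ for all $i$.*

*(b) Let $X$ be uniform on $\{-1,1\}^n$. If a fixed convex combination of the values of $f$ at $N$ fixed points of $[-\Lambda,\Lambda]^n$ bounds $E[f(X)]$ from above for all $f\in\mathcal F(G)$, then $\bar\chi(G)\le(2\Lambda+2)^N$.*

**Proof:** (a) Identify the symmetric $d\times d$ matrices isometrically with $\mathbb R^k$, and let the $i$th row of $B$ be $\sqrt d\,a_ia_i^T$. Then $(BB^T)_{ij}=d(a_i\cdot a_j)^2$.

For $v\in\mathbb R^n$ and $y\in\{-1,1\}^n$, the matrix $S=\sum_iy_iv_i\,a_ia_i^T$ has trace $y\cdot v$. Since $(\operatorname{tr}S)^2\le d\langle S,S\rangle$,

$$(y\cdot v)^2\le d\sum_{i,j}y_iy_jv_iv_j(a_i\cdot a_j)^2.$$

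Write $H\in\mathcal H(G)$ as a sum of matrices $vv^T$ and add these inequalities. This gives

$$y^THy\le d\sum_{i,j}y_iy_jH_{ij}(a_i\cdot a_j)^2\le\langle BB^T,H\rangle.$$

The last step holds because every product $H_{ij}(a_i\cdot a_j)^2$ is nonnegative. So Lemma 2.1 applies. The rows of $B$ have length $\sqrt d$ and $k\le d^2$, which gives the stated distance.

(b) Label each index $i$ by the integer parts of the $i$th coordinates of the $N$ points. There are at most $(2\Lambda+2)^N$ labels. If $i\neq j$ are non-adjacent, then $|x_i-x_j|$ belongs to $\mathcal F(G)$ and has expected value one. Hence $|z_i-z_j|\ge1$ at some evaluation point $z$, and the labels of $i$ and $j$ differ. The indices with a given label therefore form a clique. $\square$

Now suppose that $f$ is non-increasing and that only $f(x^L)$ and $f(x^H)$ are to be used. Let $Q=\prod_i[x_i^L,x_i^H]$ and $p_i=(\bar x_i-x_i^L)/(x_i^H-x_i^L)\in(0,1)$. Define

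$$W(G)=\Big\{w\ge0:\ \sum_{i\in C}w_i\le1\text{ for every clique }C\Big\},\qquad p(G)=\min_{w\in W(G)}\prod_ip_i^{w_i}.$$

**Theorem 2.3** *Let $f:Q\to\mathbb R$ be convex and non-increasing, with convex marginal returns on $G$. Then*

$$E[f(X)]\le(1-p(G))\,f(x^L)+p(G)\,f(x^H). \tag{7}$$

*If $G$ is perfect, then*

$$p(G)=\min\Big\{\prod_{i\in J}p_i:\ J\text{ is independent in }G\Big\}, \tag{8}$$

*and no larger weight is valid for all such $f$ and all $X$ with the given means and ranges.*

**Proof:** For $q\in[0,1]^n$, let $Y^q$ be the random corner of $Q$ whose coordinates are independently high with probabilities $q_i$. Put $F(q)=f(x^L)-E[f(Y^q)]$. This function is multilinear, nonnegative and non-decreasing, and $\partial_i\partial_jF\le0$ on edges. The Edmundson-Madansky inequality gives

$$E[f(X)]\le f(x^L)-F(p_1,\dots,p_n).$$

So it suffices to show that $F(p_1,\dots,p_n)\ge p(G)F(1,\dots,1)$. We may assume $F(1,\dots,1)>0$, in which case $F>0$ on $(0,1]^n$.

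For $q\in(0,1]^n$, let $w_i(q)=q_i\,\partial_iF(q)/F(q)\ge0$. Given a clique $C$, multiply the coordinates of $q$ in $C$ by $\tau\in[0,1]$. As in [4], the signs of the second derivatives make $F$ concave in $\tau$. It is nonnegative at $\tau=0$, so its derivative at $\tau=1$ is at most $F(q)$. This says that $\sum_{i\in C}w_i(q)\le1$. Hence $w(q)\in W(G)$.

Along the path $q_i(t)=p_i^t$, we obtain

$$\frac d{dt}\log F(q(t))=\sum_iw_i(q(t))\log p_i\ge\log p(G).$$

Integrating over $[0,1]$ proves (7).

For perfect $G$, the polytope $W(G)$ is the convex hull of the indicator vectors of independent sets (Chvátal [5]). This gives (8). Let $J$ attain the minimum, let $X$ be supported on the corners of $Q$, and take

$$f(x)=-\min_{i\in J}\frac{x_i-x_i^L}{x_i^H-x_i^L}.$$

This function is convex and non-increasing. It satisfies (1) because no edge has both ends in $J$. Since $f(x^L)=0$, $f(x^H)=-1$ and $E[f(X)]=-p(G)$, no larger weight is valid. $\square$

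For complete $G$, (8) is $\min_ip_i$ and (7) is the bound of Donohue and Birge. One might expect the right side of (8) to be a valid weight for every graph. For the graphs in the next theorem it equals $1/4$.

**Theorem 2.4** *For every $\eta>0$ there are a graph $G$ with $\alpha(G)=2$ and a convex non-increasing $f$ on $[0,1]^n$, with convex marginal returns on $G$, for which the following holds. If $X$ is uniform on $\{0,1\}^n$, then (7) fails whenever $p(G)$ is replaced by a weight larger than $\eta$.*

**Proof:** Alon [1] constructed arbitrarily large triangle-free $D$-regular graphs $\Gamma$ on $n$ vertices with $D=\Theta(n^{2/3})$, whose eigenvalues other than the largest are $O(n^{1/3})$ in absolute value. Let $G$ be the complement of $\Gamma$, so that $\alpha(G)=2$. Write $v\sim a$ for adjacency in $\Gamma$.

For $x\in[0,1]^n$, let $\ell$ be the average of all coordinates and let $s_v$ be the average of $x_a$ over $a\sim v$. The eigenvalue bound gives $\sum_v(s_v-\ell)^2=O(n^{1/3})=o(D)$. Consequently, the average of $|s_v-\ell|$ over any neighborhood in $\Gamma$, or over all vertices, is $o(1)$ uniformly in $x$.

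Fix an integer $m\ge2$ and $\delta>0$ with $2^{-m}+3\delta\le\eta$. Put

$$P(t)=t^m,\qquad\gamma=P''/2,\qquad\Phi(t)=P(t)+\delta(6t-2t^2),$$

$$K^0(s,\ell)=P'(s)-P'(\ell)-(s-\ell)\gamma(\ell).$$

Then

$$K^0_\ell+(s-\ell)\gamma'(\ell)=-P''(\ell)/2. \tag{9}$$

The polynomial $K^0-(s-\ell)\gamma(\ell)$ is divisible by $(s-\ell)^2$. Let $\omega$ be a smooth function equal to zero on $[-2,2]$ and to one outside $[-3,3]$, and set

$$K=(s-\ell)\gamma(\ell)+\omega\Big(\frac{s-\ell}{\epsilon}\Big)\big(K^0-(s-\ell)\gamma(\ell)\big).$$

On $[0,1]^2$, both $|K-K^0|$ and $|K_\ell-K^0_\ell|$ are $O(\epsilon)$. Fix $\epsilon$ so that they are at most $\delta$. Since $K_{ss}=0$ for $|s-\ell|\le2\epsilon$, there is a smooth convex $\zeta$ that vanishes on $[-\epsilon,\epsilon]$ and satisfies $\zeta''(s-\ell)\ge|K_{ss}(s,\ell)|$ on $[0,1]^2$. None of these choices depends on $n$. Define

$$\Psi^v(s,\ell)=x_vK(s,\ell)-\zeta(s-\ell),\qquad g(x)=\Phi(\ell)+\frac1n\sum_v\Psi^v(s_v,\ell).$$

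For every $a$, and every $b\ne a$ with $b\not\sim a$, differentiation gives

$$n\,\partial_ag=\Phi'(\ell)+K(s_a,\ell)+\frac1D\sum_{v\sim a}\Psi^v_s+\frac1n\sum_v\Psi^v_\ell,$$

$$n^2\partial_a\partial_bg=\Phi''(\ell)+\sum_{c\in\{a,b\}}\Big(K_\ell(s_c,\ell)+\frac1D\sum_{v\sim c}\Psi^v_{s\ell}\Big)+\frac1n\sum_v\Psi^v_{\ell\ell}+\frac n{D^2}\sum_{v\sim a,\,v\sim b}\Psi^v_{ss}.$$

The last sum is nonpositive by the choice of $\zeta$. In the other averages over $v$, replacing $s_v$ by $\ell$ costs $o(1)$. At $s=\ell$,

$$\Psi^v_s=x_v\gamma,\qquad\Psi^v_\ell=-x_v\gamma,\qquad\Psi^v_{s\ell}=x_v\gamma',\qquad\Psi^v_{\ell\ell}=-2x_v\gamma'.$$

Using the definition of $K^0$ and (9), we obtain

$$n\,\partial_ag=\Phi'(\ell)+K(s_a,\ell)+(s_a-\ell)\gamma(\ell)+o(1)\ge P'(s_a)+\delta+o(1),$$

$$n^2\partial_a\partial_bg\le\Phi''(\ell)+\sum_{c\in\{a,b\}}\big(K_\ell(s_c,\ell)+(s_c-\ell)\gamma'(\ell)\big)+o(1)\le-2\delta+o(1).$$

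Also $g(0,\dots,0)=0$, $g(1,\dots,1)=1+4\delta$, and $E[g(X)]=\Phi(1/2)+o(1)$. Fix $n$ so large that all first derivatives of $g$ are positive, its mixed derivatives on the edges of $G$ are negative, and $E[g(X)]\le\eta$.

It remains to obtain convexity. Let $\sigma(t)=\kappa^{-1}\log(1+(e^\kappa-1)t)$ with $\kappa>0$. This increasing function fixes $0$ and $1$ and satisfies $\sigma''=-\kappa(\sigma')^2$. Put $f(x)=-g(\sigma(x_1),\dots,\sigma(x_n))$. Its Hessian is

$$\operatorname{diag}(\sigma')\,\big(\kappa\operatorname{diag}(\nabla g)-\nabla^2g\big)\,\operatorname{diag}(\sigma').$$

By compactness, this is positive semidefinite for large $\kappa$. The function $f$ is non-increasing, has convex marginal returns on $G$, and equals $-g$ at the corners. Any valid weight is therefore at most $E[g(X)]/g(1,\dots,1)\le\eta$. $\square$

## 3 Examples

The first two examples compare the counts above with grouping. The third concerns network flows.

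**Example #1:** Let $G$ be a cycle of length $n\ge4$, as for periods in a cyclic schedule. For even $n$, Corollary 2.1 gives $\iota=n/2$.

For odd $n$, the adjacency matrix has eigenvalues $2\cos(2\pi j/n)$, of which $2\lfloor n/4\rfloor+1$ are nonnegative. If $n\equiv3\pmod4$, this number is $(n-1)/2=\alpha(G)$, so $\iota=(n-1)/2$.

If $n\equiv1\pmod4$, the number is $(n+1)/2$, and other weights do not reduce it. Indeed, for positive weights the determinant is twice their product, so the inertia is constant. Passing to a limit cannot increase the number of negative eigenvalues. Hence $\iota=(n+1)/2$.

In particular, the cycles of lengths five and seven both need exactly four evaluations. For length seven, grouping uses five with a simplex and sixteen with the Edmundson-Madansky bound.

**Example #2:** The saving over grouping can be unbounded. Index the variables by the pairs $(a,b)$ with $1\le a<b\le m$. Join distinct pairs $(a,b)$ and $(a',b')$ unless $b=a'$ or $b'=a$. The symmetric matrix

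$$M_{(a,b),(a',b')}=(b-a')^2(a-b')^2$$

is nonnegative, is positive on the diagonal, and vanishes on non-adjacent pairs. Its rank is at most nine, since its entries have degree two in each of $a$ and $b$. Deleting its diagonal gives a weight matrix that is negative definite on the kernel of $M$. Thus $\iota\le9$, and ten evaluations suffice for every $m$.

On the other hand, given a partition into cliques, let $S_a$ be the set of cliques that contain a pair with first entry $a$. For $a<b$, the clique of $(a,b)$ belongs to $S_a$ but not to $S_b$. The sets $S_a$ are therefore distinct, and $\bar\chi\ge\log_2m$. By Theorem 2.2(b), the ten points cannot stay in a fixed multiple of the cube as $m$ grows.

Large savings are also possible at moderate distances. Alon and Szegedy [2] proved that for every $t$ there is a $c$ such that, for all large $d$, $\mathbb R^d$ contains $n\ge d^t$ nonzero vectors among which any $c+1$ include an orthogonal pair. Join two vectors when they are not orthogonal. Grouping then needs at least $n/c$ cliques. Given $\epsilon>0$, take $t=4/\epsilon$. For large $d$, Theorem 2.2(a) gives a bound with at most $n^\epsilon$ evaluations, all within $n^\epsilon r_i$ of the mean in each coordinate.

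In the other direction, Kwan and Wigderson [13] proved that every weighted adjacency matrix of a graph of girth at least five has at least $n/4$ nonnegative eigenvalues. For these graphs more than $n/4$ evaluations are necessary, although $\alpha(G)$ can be $O(n^{3/4})$.

**Example #3:** Let $f$ be the optimal cost of a minimum cost flow problem as a function of its random link capacities, and assume that $f$ is finite on $Q$. It is convex and non-increasing. Two links with a common tail or a common head are oppositely oriented on every simple cycle containing both, so they have convex marginal returns (Gale and Politof [10]).

The graph of these pairs is the line graph of a bipartite multigraph, whose two sides are the tails and the heads. It is therefore perfect, and its independent sets are the matchings between tails and heads. By Theorem 2.3, two flow problems give an upper bound even when all link capacities are random. The weight $p(G)$ is found by solving one assignment problem with link values $-\log p_i$.

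In the vehicle allocation example of [8], all random links leave one supply node. Suppose instead that the random links are $(1,3)$, $(1,4)$ and $(2,4)$, with $p_i$ equal to $.7$, $.49$ and $.7$. Grouping by tails or by heads, and then using monotonicity, puts weight $.49\times.7=.343$ on $f(x^H)$. Theorem 2.3 raises this weight to $\min\{.49,\ .7\times.7\}=.49$ with the same two evaluations.

## 4 Conclusion

For convex functions on $\mathbb R^n$ with convex marginal returns on a graph $G$, an upper bound on the expected value costs exactly $\iota(G)+1$ evaluations. The familiar counts $n+1$ and two correspond to the empty and complete graphs. Grouping followed by a simplex attains this count for perfect graphs but can be far from it otherwise. For perfect graphs we have also found the best two-corner weight for non-increasing functions, given the means and ranges.

We have not determined that weight for general graphs. We have also not determined the least number of evaluations for a bound that is exact on affine functions when $f$ is defined only on $Q$.
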